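\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\title{A Simpler Proof of the Graph Cut Decomposition of Mean Separation:\\
A Gradient Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Losses built from Submodular Information Measures (SIMs) score whole classes of embeddings at once. Iyer, Pham and Majee~\cite{ipm} showed that, for the shifted Euclidean similarity, a weighted Graph Cut Total Information and the pairwise Graph Cut Mutual Information add up to the negative of the aggregate centroid separation. Existing derivations pass through auxiliary identities for sums of squared distances.

We prove the theorem by one differentiation, with no such identity. At each sample, the gradients of the three quantities are weighted sums of the three sides of the same triangles, so they add up to zero. The proof covers every dimension and all class sizes. It also shows that the additive constant is zero and that the class weights are forced.
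\end{abstract}

\section{Introduction}

A supervised representation loss typically draws samples with the same label together and drives samples with different labels apart. Contrastive, triplet and center losses do this through pairs, triples and class centers~\cite{hadsell,triplet,centerloss}. Submodular information measures~\cite{sim} do it through sets. SCORE~\cite{score} trains with the Total Information (TI) of the classes, and SMILe~\cite{smile} uses the Mutual Information (MI) between them.

Iyer, Pham and Majee~\cite{ipm} related several of these objectives to classical statistics. The result that their conclusion singles out, and which we take as their main theorem, is their Theorem~4. It says that Graph Cut TI and Graph Cut MI together recover aggregate mean separation. Their proof combines a cross-class scatter identity with a within-class one, sums over pairs of classes, and converts distances to similarities using their Theorem~1.

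The underlying identity has an earlier history in statistics. Up to notation and the usual pairwise form of between-class scatter, it is the exponent-two case of the distance components analysis of Rizzo and Sz\'ekely~\cite[Corollary~2]{disco}, applied in each coordinate. Its two-class case is an instance of the equality between energy distance and twice the squared maximum mean discrepancy~\cite[Theorem~22]{ssgf}. These arguments all evaluate sums of squared distances and then cancel the second moments. The theorem, however, asks only that two losses agree up to a constant. This raises the question: \emph{can the losses be compared without evaluating these sums?}

In this paper we compare their gradients. For a sample $z_i$ with class centroid $\mu_c$, and another centroid $\mu_b$, the theorem comes down to
\begin{equation}
\label{eq:triangle}
(z_i-\mu_c)+(\mu_b-z_i)+(\mu_c-\mu_b)=0.
\end{equation}
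The ingredients are familiar. Proving an identity by differentiation is a textbook device, and it is classical that the negative gradient of a sum of squared distances points toward the centroid. Hadsell, Chopra and LeCun~\cite{hadsell} read the gradients of a pairwise loss as spring forces. The sample cancels in~\eqref{eq:triangle} just as the anchor $x$ cancels in the gradient $2(x^- -x^+)$ of the triplet term $\|x-x^+\|^2-\|x-x^-\|^2$ of~\cite{triplet}. Our contribution is their use to prove the decomposition, which we have not seen elsewhere.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A proof from the definitions.} We prove Theorem~4 of~\cite{ipm} in full, with explicit constants, by adding three gradients. Appendix~\ref{app:main} contains the entire argument.
\item \textbf{Two consequences for Total Information.} The class weights are uniquely determined, and the variance formula used as an input in~\cite{ipm} follows as a special case. The main proof needs neither fact.
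\end{enumerate}

\section{Background and Preliminaries}

This section fixes notation, following~\cite{ipm}.

\subsection{Representations and Mean Separation}

Partition $V=\{1,\ldots,N\}$ into $K\ge2$ nonempty classes $C_1,\ldots,C_K$ of sizes $n_c=|C_c|$. Sample $i$ has an embedding $z_i\in\mathbb{R}^d$. The centroids and the aggregate mean separation are
\begin{equation}
\mu_c=\frac1{n_c}\sum_{i\in C_c}z_i,
\qquad
\mathcal{D}_{\mathrm{mean}}=\sum_{a<b}n_an_b\|\mu_a-\mu_b\|^2.
\end{equation}

\subsection{Graph Cut Information Measures}

We use the shifted Euclidean similarity
\begin{equation}
s_{ij}=M-\|z_i-z_j\|^2.
\end{equation}
In~\cite{ipm}, $M$ is large enough to make the similarities nonnegative. Here it may be any real number. With its trade-off parameter $\lambda$ set to zero, the Graph Cut function is $f(A)=-\sum_{i,j\in A}s_{ij}$, where the sum is over ordered pairs. The associated information measures are
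\begin{equation}
TI_{\mathrm{GC}}^{\lambda=0}=\sum_{c=1}^K f(C_c),
\qquad
I_{\mathrm{GC}}(C_a;C_b)=\sum_{i\in C_a}\sum_{j\in C_b}s_{ij}.
\end{equation}
The decomposition involves the weighted TI, written $\widetilde{TI}_{\mathrm{GC}}^{\lambda=0}$ in~\cite{ipm}, and the total pairwise MI. We abbreviate them as
\begin{equation}
\mathcal{T}=\sum_{c=1}^K\frac{N-n_c}{2n_c}\,f(C_c),
\qquad
\mathcal{I}=\sum_{a<b}I_{\mathrm{GC}}(C_a;C_b).
\end{equation}

\section{Graph Cut Mutual Information and Mean Separation}

We state the main theorem and then compare its proof with the earlier ones.

\begin{theorem}[Decomposition of Mean Separation]
\label{thm:main}
For every $M\in\mathbb{R}$ and all $z_1,\ldots,z_N\in\mathbb{R}^d$,
\begin{equation}
-\mathcal{D}_{\mathrm{mean}}=\mathcal{T}+\mathcal{I}.
\end{equation}
If all classes have the same size, then $\mathcal{T}=\frac{K-1}{2}\,TI_{\mathrm{GC}}^{\lambda=0}$.
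\end{theorem}

This is Theorem~4 of~\cite{ipm} with $\alpha_{\mathrm{TI}}=\alpha_{\mathrm{MI}}=1$ and additive constant zero. If MI is instead normalized as $f(C_a)+f(C_b)-f(C_a\cup C_b)=2I_{\mathrm{GC}}(C_a;C_b)$, then $\alpha_{\mathrm{MI}}=1/2$. The identity holds everywhere, so its two sides have the same minimizers over any set of admissible embeddings, such as unit vectors or the outputs of an encoder.

\paragraph{Interpretation.}
Under gradient descent, $\mathcal{T}$ pulls a sample toward its own centroid and $\mathcal{I}$ pushes it away from each other centroid. Both forces are linear, and they have the same total stiffness $2(N-n_c)$. The position of the sample within its class therefore drops out. What remains is a repulsion between centroids, which is exactly the force exerted by $-\mathcal{D}_{\mathrm{mean}}$.

\paragraph{Comparison with earlier proofs.}
The shortest earlier route that we know goes through the energy identity
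\begin{equation}
\label{eq:energy}
2\,\mathbb{E}\|X-Y\|^2-\mathbb{E}\|X-X'\|^2-\mathbb{E}\|Y-Y'\|^2
=2\|\mu_a-\mu_b\|^2,
\end{equation}
where $X,X'$ are uniform draws from class $a$, $Y,Y'$ are uniform draws from class $b$, and all four are independent~\cite{disco,ssgf}. Identity~\eqref{eq:energy} is the two-class case of the theorem, so a self-contained proof has to establish it. One expands the squared distances, averages over three blocks, cancels the second moments and reassembles a square. One then weights the result, sums over pairs of classes and collects the coefficient of each class.

That route is already short, and the saving is accordingly modest in length. The gradient proof removes its intermediate identity and the passage from two classes to $K$. No second moment appears, and every expression after the differentiation is linear. In exchange, we use the fact that a polynomial with zero gradient is constant. Table~\ref{tab:routes} summarizes the three proofs.

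\begin{table}[ht]
\centering
\caption{Three proofs of the decomposition.}
\label{tab:routes}
\small
\begin{tabular}{lll}
\toprule
Proof & Quadratic identities needed first & Remaining work\\
\midrule
Scatter~\cite{ipm} & Cross-class and within-class scatter & Eliminate, sum over pairs, regroup\\
Energy~\cite{disco,ssgf} & Two-class identity~\eqref{eq:energy} & Weight, sum over pairs, regroup\\
Gradient & None & Differentiate and add\\
\bottomrule
\end{tabular}
\end{table}

\section{Total Information Objectives}

We next record two consequences for the TI term.

\subsection{Graph Cut TI and Class Weights}

The cancellation in~\eqref{eq:triangle} requires the pull and the push on a sample to match. This determines the weights in $\mathcal{T}$.

\begin{theorem}[The Weights Are Forced]
\label{thm:weights}
Let $t_1,\ldots,t_K\in\mathbb{R}$. On $(\mathbb{R}^d)^N$, the loss $\mathcal{L}_t=\sum_c t_cf(C_c)+\mathcal{I}$ is a function of the centroids alone if and only if $t_c=(N-n_c)/(2n_c)$ for every class with $n_c\ge2$.
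\end{theorem}

\paragraph{Interpretation.}
Suppose every class has at least two samples. Then the unweighted loss $t\cdot TI_{\mathrm{GC}}^{\lambda=0}+\mathcal{I}$ equals $-\mathcal{D}_{\mathrm{mean}}$, up to scale and a constant, only when the classes have equal sizes and $t=(K-1)/2$. Thus the balance assumption made for the unweighted loss in~\cite{ipm} is necessary.

\subsection{Graph Cut TI and Within-Class Variance}

Applying Theorem~\ref{thm:main} to a class and its own centroid gives the variance formula.

\begin{theorem}[Within-Class Variance]
\label{thm:variance}
For every $M$ and all embeddings,
\begin{equation}
TI_{\mathrm{GC}}^{\lambda=0}
=2\sum_{c=1}^K n_c\sum_{i\in C_c}\|z_i-\mu_c\|^2-M\sum_{c=1}^K n_c^2.
\end{equation}
\end{theorem}

This is Theorem~1 of~\cite{ipm}. The statement there prints the coefficient as $-2$, but the proof there obtains the correct value $+2$.

\section{A Numerical Illustration}

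A small imbalanced example can be checked by hand. Take $d=1$, with one class at the points $0$ and $2$ and another at the point $5$. The definitions give $\mathcal{T}=2-2M$, $\mathcal{I}=2M-34$ and $\mathcal{D}_{\mathrm{mean}}=32$, which sum to zero. Table~\ref{tab:example} shows the cancellation at each sample.

\begin{table}[ht]
\centering
\caption{Derivatives with respect to each sample.}
\label{tab:example}
\small
\begin{tabular}{crrrr}
\toprule
Sample position & $\mathcal{T}$ & $\mathcal{I}$ & $\mathcal{D}_{\mathrm{mean}}$ & Sum\\
\midrule
$0$ & $-2$ & $10$ & $-8$ & $0$\\
$2$ & $2$ & $6$ & $-8$ & $0$\\
$5$ & $0$ & $-16$ & $16$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The Graph Cut decomposition of mean separation holds because its two sides exert the same force on every sample. Checking this takes three gradients and the fact that the directed sides of a triangle sum to zero. The same gradients explain the class weights. The argument relies on the similarity being quadratic, and it does not address the separate LogDet and Facility Location results of~\cite{ipm}.

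\appendix

\section{Proofs of Theoretical Results}

Throughout, $M$ and the classes are fixed, and $z_1,\ldots,z_N$ range freely over $\mathbb{R}^d$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $i\in C_c$. We have $\nabla_{z_i}s_{ij}=2(z_j-z_i)$, each pair of distinct samples of $C_c$ occurs twice in $f(C_c)$, and $z_i$ enters $\mu_c$ with coefficient $1/n_c$. Since $N-n_c=\sum_{b\ne c}n_b$,
\begin{alignat}{2}
\nabla_{z_i}\mathcal{T}
&=\frac{N-n_c}{n_c}\sum_{j\in C_c}2(z_i-z_j)
&&=2\sum_{b\ne c}n_b\,(z_i-\mu_c),\label{eq:gradT}\\
\nabla_{z_i}\mathcal{I}
&=\sum_{b\ne c}\sum_{j\in C_b}2(z_j-z_i)
&&=2\sum_{b\ne c}n_b\,(\mu_b-z_i),\label{eq:gradI}\\
\nabla_{z_i}\mathcal{D}_{\mathrm{mean}}
&=\sum_{b\ne c}n_cn_b\,\frac{2(\mu_c-\mu_b)}{n_c}
&&=2\sum_{b\ne c}n_b\,(\mu_c-\mu_b).
\end{alignat}
The right-hand sides add up to zero for every $i$, so the polynomial $\mathcal{T}+\mathcal{I}+\mathcal{D}_{\mathrm{mean}}$ is constant. The constant is zero: when all samples coincide, $\mathcal{D}_{\mathrm{mean}}=0$ and $\mathcal{I}=\frac M2\sum_c n_c(N-n_c)=-\mathcal{T}$. Finally, for classes of equal size, every weight $(N-n_c)/(2n_c)$ equals $(K-1)/2$.
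\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

\begin{proof}
A singleton class has $f(C_c)=-M$, so its weight affects only an additive constant. The stated weights are therefore sufficient by Theorem~\ref{thm:main}.

Conversely, suppose $\mathcal{L}_t$ depends only on the centroids, and let $i\ne j$ lie in $C_c$. Adding a vector to $z_i$ and subtracting it from $z_j$ preserves all centroids, so $\nabla_{z_i}\mathcal{L}_t=\nabla_{z_j}\mathcal{L}_t$ everywhere. As in~\eqref{eq:gradT}, $\nabla_{z_i}f(C_c)=4n_c(z_i-\mu_c)$. Together with~\eqref{eq:gradI}, this gives
\begin{equation}
0=\nabla_{z_i}\mathcal{L}_t-\nabla_{z_j}\mathcal{L}_t
=\bigl(4n_ct_c-2(N-n_c)\bigr)(z_i-z_j).
\end{equation}
Choosing $z_i\ne z_j$ yields $t_c=(N-n_c)/(2n_c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}

\begin{proof}
Apply Theorem~\ref{thm:main} to a dataset with two classes: $C_c$, and a single new sample placed at $\mu_c$. Its mean separation is zero, so
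\begin{equation}
0=\frac{f(C_c)}{2n_c}-\frac{n_c}{2}M+\sum_{i\in C_c}\bigl(M-\|z_i-\mu_c\|^2\bigr).
\end{equation}
Hence $f(C_c)=2n_c\sum_{i\in C_c}\|z_i-\mu_c\|^2-Mn_c^2$. Summing over $c$ gives the formula.
\end{proof}

\end{document}
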